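# On Deep Domain Adaptation: Which Transport Map Is Correct, and How Fast It Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep domain adaptation looks for a bijection that carries the target distribution to the source distribution. Usually there are infinitely many, and most of them mislabel the target. We show that the correct one can nevertheless be learned from one pair of unpaired samples, and we determine the optimal rate.

In our model the source density on the $d$-dimensional torus has a random component of smoothness $\alpha>1$. The domains are related by an arbitrary $C^s$ diffeomorphism, $s>1$, chosen independently of that component. If $\alpha<s-1+\frac d2(1-\frac1s)$, a polynomial-time estimator recovers the map uniformly from $n$ unlabeled target points and at most $n^2$ source points, at the rate $n^{-\gamma+o(1)}$, where
$$\gamma=\frac{s}{2s+d}\cdot\frac{2s+d-2\alpha}{2s+d-2}.$$
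This exponent is optimal, both for the map and for the target classification risk. Distribution matching is already ambiguous when $\alpha>s-1$, so uniqueness of the transport is not necessary for adaptation. If $\alpha>s-1+\frac d2$, no method succeeds, even with infinite data. For fixed smoothness, a sufficiently high dimension therefore always makes adaptation possible.

## 1 Introduction

Unsupervised domain adaptation asks for a predictor on an unlabeled target domain, given labels on a related source domain. Deep methods such as DANN and CycleGAN [1, 2] learn a transformation under which the two input distributions agree. Extending the bound of Ben-David et al. [3], Le et al. [4] showed that transfer is lossless if a bijection transports one distribution to the other and also respects the labels. They then asked which of the many transporting bijections has the smallest label discrepancy. The training objective does not see this discrepancy, and without assumptions it cannot be controlled [5, 6].

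Later work has treated this as a question of uniqueness. The obstacle is the group of maps that preserve the source distribution [7]. Galanti et al. [8] conjectured that few such maps have low complexity. Identifiability has been proved for linear maps [9], from several pairs of distributions [10, 11], and from one aligned pair together with a sparse Jacobian [12]. Goldwasser et al. [13] give guarantees for random discrete models of language. These results do not give an optimal rate for a nonparametric map and a single pair of distributions.

In this paper we obtain that rate. Our result includes a large regime in which the model class contains a continuum of exact transports. There the correct map is singled out by the fact that its Jacobian was not tuned to the fine random structure of the source. That structure leaves a trace in the target density. The trace can be much weaker than the unknown fluctuations of the Jacobian, but a small patch in high dimension contains enough cells to detect it. We also prove that, when the dimension is too small, this independence does not help any method.

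Several ingredients have a history. The independence assumption is a form of the independence of input and mechanism used in causal inference [14]. Our estimator adapts patch registration [15] and local polynomial fitting [16]. Deformations of a directly observed Gaussian field have been estimated from quadratic variations [17], in a setting with no Jacobian factor to hide the field. Our lower bounds use a random diffeomorphism whose law is nearly invariant under smoother diffeomorphisms. Quasi-invariant measures of this kind go back to Shavgulidze [18]. We construct the quantitative version that we need, using integration by parts as in the van Trees inequality [19].

## 2 Main Results

Both data spaces are the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. The space $C^s$ consists of functions whose derivatives of order $k=\lceil s\rceil-1$ are $(s-k)$-Hölder, and $H^t$ is the $L^2$ Sobolev space. Matrices carry the operator norm.

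Fix $s>1$ and $\Lambda\ge2$. Let $\mathcal T$ be the set of diffeomorphisms of $\mathbb T^d$ with
$$\|DT\|_{C^{s-1}}\le\Lambda,\qquad \|(DT)^{-1}\|_\infty\le\Lambda .$$
Write $T^*p=(p\circ T)\,|\det DT|$. A map $T$ transports a target density $q$ to a source density $p$ exactly when $q=T^*p$. We make two assumptions.

**(A.1) Random source.** Let $p_0$ be a smooth positive density and let $\alpha>1$. Let $X$ be a centered stationary Gaussian field with
$$\operatorname{Var}\langle X,\psi\rangle=\sum_{k\ne0}v_k|\hat\psi(k)|^2,\qquad v_k\asymp|k|^{-2\alpha-d}.$$
The source density is $p=p_0+X$, conditioned on the event $|X|\le p_0/2$. This event has positive probability. Almost surely $p\in C^a$ for every $a<\alpha$. The amplitude of $X$ may be an arbitrarily small constant.

**(A.2) Independent mechanism.** An arbitrary $T\in\mathcal T$ is fixed before $X$ is drawn. The target density is $q=T^*p$. A target point $z$ has the same label distribution on $\{-1,1\}$ as the source point $T(z)$.

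The learner receives $N$ labeled source points and $n$ unlabeled target points, all independent given $p$. We write $R^{\rm src}$ and $R^{\rm tgt}$ for the 0–1 risks. As in [4], $R^{\rm tgt}(f\circ T)=R^{\rm src}(f)$ for every classifier $f$. All proofs are in the supplementary material.

### 2.1 Closing the gap does not determine the map

**Proposition 1.** *Let $\alpha>s-1$. Almost surely there are distinct $C^s$ diffeomorphisms $S_\tau$, $\tau\in\mathbb T^d$, such that:*

1. *Every $S_\tau\circ T$ transports $q$ exactly to $p$.*
2. *If $T$ satisfies both bounds defining $\mathcal T$ strictly, then $S_\tau\circ T\in\mathcal T$ for all small $\tau$.*
3. *If the source labels are given by a function $f$ with two equally likely classes, the average of $R^{\rm tgt}(f\circ S_\tau\circ T)$ over $\tau\in\mathbb T^d$ is $1/2$.*

Each of these maps makes the divergence and reconstruction terms of [2, 4] vanish. The proposition also shows that the order of choices in (A.2) matters. If $T$ could depend on $p$, recovery would be impossible in this regime.

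### 2.2 Recovery via patch matching

Put $\beta=2s+d-2$ and
$$\alpha_*=s-1+\frac d2\Big(1-\frac1s\Big),\qquad \gamma=\frac{s(2s+d-2\alpha)}{(2s+d)\beta},\qquad \theta=\max\Big\{1,\frac{2\alpha+d}{\beta}\Big\}.$$
When $\alpha<\alpha_*$ we have $\theta<2$.

Given a small $\varepsilon>0$, the estimator uses a cell size $h$, a patch radius $\ell$ and a precision $\delta$:
$$h=n^{-1/(\beta+2\varepsilon)},\qquad \ell=h^{1-2\alpha/(2s+d)},\qquad\delta=\ell^s. \tag{1}$$
Cover the torus by $O(\ell^{-d})$ balls of radius $\ell$, and treat each ball $B=B(z_0,\ell)$ separately.

*Candidates.* Let $\mathcal S$ be the set of polynomial maps $S$ in $z-z_0$ of degree less than $s$, with coefficients in $\delta\mathbb Z\cap[-C_\Lambda,C_\Lambda]$ and $\|DS(z_0)^{-1}\|\le2\Lambda$. Here $C_\Lambda$ is large enough that $\mathcal S$ contains the rounded Taylor polynomials of all maps in $\mathcal T$. For large $n$, each $S$ maps $2B$ diffeomorphically into the torus.

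*Measurements.* Take a nonzero $\varphi\in C_c^\infty(B(0,\frac12))$ orthogonal to all polynomials of degree less than $K$, where $K=K(d,s,\alpha,\varepsilon)$ is large. Let $z_1,\dots,z_M$ be the points of $z_0+h\mathbb Z^d$ in $B$. Set $\varphi_m(z)=\varphi((z-z_m)/h)$ and $\varphi_m^S=\varphi_m\circ S^{-1}$, extended by zero outside $S(2B)$. Define vectors in $\mathbb R^M$ by
$$Q_m=h^{-d}\int\varphi_m\,q,\qquad P_m(S)=h^{-d}\int\varphi_m^S\,p=h^{-d}\int\varphi_m\,S^*p .$$
Let $\hat Q$ be the empirical version of $Q$. Let $\hat P^1,\hat P^2$ be the empirical versions of $P$ computed from the two halves of the source sample.

*Fit.* On $B$, let $\hat T$ be a minimizer of
$$\mathcal C(S)=\big\langle\hat Q-\hat P^1(S),\ \hat Q-\hat P^2(S)\big\rangle,\qquad S\in\mathcal S. \tag{2}$$
Where balls overlap, use any one of the fits.

For fixed $d$ and $s$ there are $n^{O(1)}$ candidates, so exhaustive search takes polynomial time. No labels are used.

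**Theorem 2.** *Assume (A.1), (A.2), $\alpha<\alpha_*$ and $N\ge n^\theta$. For every $\varepsilon'>0$ there is an $\varepsilon>0$ such that, for every $A>0$,*
$$\sup_{T\in\mathcal T}\ \Pr\Big(\sup_z\operatorname{dist}\big(\hat T(z),T(z)\big)>n^{-\gamma+\varepsilon'}\Big)=O(n^{-A}).$$
*The probability is over $p$ and the samples.*

**Corollary 3.** *Outside the event in Theorem 2,*
$$\big|R^{\rm tgt}(f\circ\hat T)-R^{\rm src}(f)\big|\le L\,n^{-\gamma+\varepsilon'}$$
*simultaneously for all $L$ and all classifiers $f$ such that, for every $r>0$, the $r$-neighborhood of the decision boundary has source mass at most $Lr$.*

This bound contains no unobservable label discrepancy term.

### 2.3 Limits of adaptation

The next two results hold for each individual source density, even if the learner knows it. Let $f_0(x)=1$ when the first coordinate of $x$ lies in $[0,\frac12)$, and $f_0(x)=-1$ otherwise.

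**Theorem 4.** *Let $1<\alpha<s+d/2$. Let $p$ be any positive density that lies in $C^a$ for all $a<\alpha$, and label the source by $f_0$. For every $\varepsilon'>0$ and all large $n$, every classifier $\hat f$ computed from $p$, $f_0$ and $n$ unlabeled target points satisfies*
$$\sup_{T\in\mathcal T}\mathbb E\,R^{\rm tgt}(\hat f)\ge n^{-\gamma-\varepsilon'}.$$
*The bound holds on average over a distribution on $\mathcal T$ that does not depend on $p$.*

**Corollary 5.** *Under the hypotheses of Theorem 2, with source labels $f_0$, both*
$$\inf_{\hat f}\sup_{T\in\mathcal T}\mathbb E\,R^{\rm tgt}(\hat f)\qquad\text{and}\qquad\inf_{\hat T}\sup_{T\in\mathcal T}\mathbb E\sup_z\operatorname{dist}\big(\hat T(z),T(z)\big)$$
*equal $n^{-\gamma+o(1)}$.*

**Theorem 6.** *Let $p\in C^a$ be a positive density with $a>s-1+d/2$. Label the source by any measurable $f$ whose two classes have positive mass. There is a $c>0$ such that every classifier $\hat f$ computed from exact knowledge of $p$, $q$ and $f$ satisfies*
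$$\sup_{T\in\mathcal T}\mathbb E\,R^{\rm tgt}(\hat f)\ge c.$$
*Again the bound holds on average over a distribution on $\mathcal T$ that does not depend on $p$.*

In particular, adaptation under (A.1) and (A.2) is impossible when $\alpha>s-1+d/2$.

Both lower bounds rest on the following construction. For a random diffeomorphism $\Gamma$ and a fixed diffeomorphism $S$, put
$$\Delta(S)=\sup_{|F|\le1}\big|\mathbb EF(S\circ\Gamma)-\mathbb EF(\Gamma)\big|,$$
where $F$ ranges over Borel functions on $C(\mathbb T^d,\mathbb T^d)$. Write $e^V$ for the time-one flow of a vector field $V$.

**Proposition 7.** *For every $t>s+d/2$ there are a random $\Gamma\in\mathcal T$ and a constant $C$ such that*
$$\Delta(e^V)\le C\|V\|_{H^t}$$
*for all smooth $V$. Moreover, for any $t'>t$, $\Delta(S)\to0$ as $\|S-\mathrm{id}\|_{C^{t'}}\to0$.*

**Further discussion.** With $n$ noisy *paired* examples, the optimal exponent for estimating a $C^s$ map is $s/(2s+d)$ [16]. The second factor of $\gamma$, namely $(2s+d-2\alpha)/(2s+d-2)$, is thus the cost of having no pairs. It tends to one as $\alpha\to1$ or $d\to\infty$.

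Two cases remain open. We do not decide whether recovery is possible for $\alpha_*\le\alpha\le s-1+d/2$. Also, when $s-1<\alpha<\alpha_*$ and only $N=n$ source points are available, discarding target points gives the exponent $\gamma/\theta$, and we do not prove that this is optimal. The estimator uses $s$, $\alpha$ and $\Lambda$. Its constants and the degree of its running time depend on the dimension.

## 3 Illustration

We report no numerical experiments. The table evaluates the theorems for $C^3$ maps and sources of smoothness $\alpha=4$. In every column, Proposition 1 gives a continuum of exact transports.

| Dimension $d$ | 2, 3 | 4, 5, 6 | 7 | 10 | 20 |
|---|---|---|---|---|---|
| Optimal exponent without pairs | no consistent method | open | $15/143$ | $3/28$ | $9/104$ |
| Fraction of the paired exponent | 0 | open | $5/11$ | $4/7$ | $3/4$ |

## 4 Conclusion

Matching distributions need not identify the correspondence between two domains, yet the two distributions can still reveal it. When the correspondence is independent of the fine structure of the source, local matching recovers it for every fixed smoothness in all sufficiently high dimensions. The resulting transfer rate has the optimal exponent. When the source is too smooth for the dimension, no procedure can adapt.

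## References

1. Y. Ganin, V. Lempitsky. Unsupervised domain adaptation by backpropagation. ICML 2015.
2. J.-Y. Zhu, T. Park, P. Isola, A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. ICCV 2017.
3. S. Ben-David et al. A theory of learning from different domains. *Machine Learning* 79, 2010.
4. T. Le, K. Nguyen, N. Ho, H. Bui, D. Phung. On deep domain adaptation: some theoretical understandings. arXiv:1811.06199.
5. S. Ben-David, T. Lu, T. Luu, D. Pál. Impossibility theorems for domain adaptation. AISTATS 2010.
6. H. Zhao, R. Tachet des Combes, K. Zhang, G. Gordon. On learning invariant representations for domain adaptation. ICML 2019.
7. N. Moriakov, J. Adler, J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. ICLR 2020.
8. T. Galanti, L. Wolf, S. Benaim. The role of minimal complexity functions in unsupervised learning of semantic mappings. arXiv:1709.00074.
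9. I. Gulrajani, T. Hashimoto. Identifiability conditions for domain adaptation. ICML 2022.
10. S. Shrestha, X. Fu. Towards identifiable unsupervised domain translation. arXiv:2401.09671.
11. J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.
12. S. Shrestha, S. Timilsina, H.-S. Nguyen, X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918.
13. S. Goldwasser, D. Gruber, A. Kalai, O. Paradise. A theory of unsupervised translation motivated by understanding animal communication. NeurIPS 2023.
14. P. Daniušis et al. Inferring deterministic causal relations. UAI 2010.
15. B. Lucas, T. Kanade. An iterative image registration technique with an application to stereo vision. IJCAI 1981.
16. C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
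17. E. Anderes, S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37, 2009.
18. E. Shavgulidze. Quasi-invariant measures on groups of diffeomorphisms. *Proc. Steklov Inst. Math.* 217, 1997.
19. R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli* 1, 1995.
20. B. Dacorogna, J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. IHP Anal. Non Linéaire* 7, 1990.
21. D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329, 1999.
22. Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

## Supplementary Material

### A. Proof of Theorem 2 and Corollary 3

Constants in $\lesssim$ may depend on the model and on $\varepsilon$, but not on $n$, $T$, the patch or the candidate. We write $x\preceq y$ for $x\lesssim h^{-C\varepsilon}y$, where $C$ depends only on $d,s,\alpha$. An event is *overwhelming* if it fails with probability $O(h^A)$ for every $A$. There are $h^{-O(1)}$ patches, candidates and indices $m$, so we may take union bounds over all of them. We take $\varepsilon$ small and then $n$ large. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms.

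Put $w_0=\delta/h$. The condition $\alpha<\alpha_*$ says exactly that $w_0$ is a positive power of $h$. Also $M\asymp(\ell/h)^d$ is a negative power of $h$. Neither power depends on $\varepsilon$. From (1),
$$h^{s-1}\asymp\sqrt M\,h^\alpha w_0. \tag{3}$$

Fix a patch, and let $S_0\in\mathcal S$ be the rounded Taylor polynomial of $T$ at $z_0$. It does not depend on $X$. On $2B$,
$$\operatorname{dist}(S_0,T)\lesssim\delta,\qquad\|DS_0-DT\|\lesssim\delta/\ell. \tag{4}$$
For $S\in\mathcal S$ put
$$\rho=\sup_{2B}\operatorname{dist}(S,S_0),\qquad w=\min\{1,\rho/h\},\qquad\psi_m=\varphi_m^S-\varphi_m^{S_0}.$$

**Lemma 8.** *We have $|\psi_m|+h|\nabla\psi_m|\lesssim w$. Each $\psi_m$ has support of measure $O(h^d)$, and each point lies in at most two of these supports. For a fixed positive fraction of the indices $m$, $\|\psi_m\|_2^2\gtrsim w^2h^d$.*

*Proof.* The support statements hold because the $\varphi_m$ have disjoint supports and the candidates are uniformly bi-Lipschitz near $z_0$.

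If $\rho\le1/4$, add an integer vector to $S$ so that $\sup_{2B}|S-S_0|=\rho$. Equivalence of norms on polynomials, after rescaling, gives $\|D(S-S_0)\|\lesssim\rho/\ell$ on $2B$. It also gives a ball $B'\subset B$ of radius $\asymp\ell$ on which $\operatorname{dist}(S,S_0)\gtrsim\rho$. If $\rho>1/4$, such a ball exists because both maps vary by $O(\ell)$ on $2B$.

The pointwise bound is immediate when $\rho\ge h$. When $\rho<h$, put $S_\tau=S_0+\tau(S-S_0)$. These maps and their inverses have bounded first and second derivatives, and
$$\partial_\tau\varphi_m^{S_\tau}=-\big(\nabla\varphi_m\cdot(DS_\tau)^{-1}(S-S_0)\big)\circ S_\tau^{-1}.$$
This function is $O(\rho/h)$ and has gradient $O(\rho/h^2)$. Integrating over $\tau\in[0,1]$ gives the bound.

For the lower bound take $z_m\in B'$. If $\rho\ge C_1h$ with $C_1$ large, the two terms of $\psi_m$ have disjoint supports, and the claim follows. Otherwise, for $|z-z_m|\le h$,
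$$S^{-1}S_0(z)=z+b+O(\rho h/\ell)$$
for a vector $b$ with $|b|\asymp\rho$. Hence $\psi_m\circ S_0=\varphi_m(\cdot+b)-\varphi_m+O(\rho/\ell)$ there. We have
$$\|\varphi(\cdot+x)-\varphi\|_{L^2(B(0,1))}\gtrsim\min\{1,|x|\}.$$
For small $x$ this follows because no directional derivative of $\varphi$ vanishes identically. For other $x$ it follows by compactness. Indeed, equality of the two functions on $B(0,1)$ would force equality everywhere, since they have the same $L^2$ norm, and $\varphi$ is not periodic. Finally, the error $\rho/\ell$ is $o(w)$. ∎

**Step 1: separating frequencies.** In Steps 1 and 2 we use the unconditioned Gaussian law. Overwhelming events remain overwhelming after the conditioning in (A.1).

Split $X=X^{\rm lo}+X^{\rm hi}$ at frequency $|k|=h^{\varepsilon-1}$. The two parts are independent. Put $p^{\rm lo}=p_0+X^{\rm lo}$, and split $P$ and $Q$ correspondingly by linearity. The Gaussian maximal inequality, applied to each dyadic frequency block, shows that the following bounds are overwhelming:
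$$\|p^{\rm lo}\|_{C^1}\preceq1,\qquad\|p^{\rm lo}\|_{C^K}\lesssim h^{-(1-\varepsilon)K},\qquad\|X^{\rm hi}\|_\infty+h\|\nabla X^{\rm hi}\|_\infty\preceq h^\alpha .$$
The first and last bounds use $\alpha>1$.

Choose $K$ so that $h^{\varepsilon K}\le(h^\alpha w_0)^2$. Taylor's formula and the vanishing moments of $\varphi$ give, for every $S\in\mathcal S$,
$$|P^{\rm lo}(S)|_\infty\lesssim h^K\|S^*p^{\rm lo}\|_{C^K(2B)}\lesssim(h^\alpha w_0)^2. \tag{5}$$

Let $T_m$ be the Taylor polynomial of $T$ at $z_m$. On the support of $\varphi_m$ we have $|T^*p^{\rm lo}-T_m^*p^{\rm lo}|\preceq h^{s-1}$. The argument for (5) applies to $T_m$. Together with (3), this gives the first bound below, and (4) gives the second:
$$|Q^{\rm lo}|_\infty\preceq h^{s-1},\qquad|Q^{\rm hi}-P^{\rm hi}(S_0)|_\infty\preceq\delta h^{\alpha-1}+\tfrac\delta\ell h^\alpha\lesssim h^\alpha w_0 .$$
Thus the residual $R=Q-P(S_0)$ satisfies
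$$|R-Q^{\rm lo}|_\infty\preceq h^\alpha w_0,\qquad|R|_\infty\preceq h^{s-1}. \tag{6}$$

**Step 2: the signal is nearly orthogonal to the residual.** Fix $S$ with $w\ge w_0$. Consider the centered Gaussian vector
$$G=P^{\rm hi}(S)-P^{\rm hi}(S_0),\qquad G_m=h^{-d}\langle X^{\rm hi},\psi_m\rangle .$$
By Lemma 8, for every $c\in\mathbb R^M$,
$$\operatorname{Var}\langle c,G\rangle\lesssim h^{-2d}\,h^{(1-\varepsilon)(2\alpha+d)}\Big\|\sum_m c_m\psi_m\Big\|_2^2\preceq h^{2\alpha}w^2|c|^2. \tag{7}$$

Now take an index with $\|\psi_m\|_2^2\gtrsim w^2h^d$. By the gradient bound, at least half of this energy lies at frequencies $|k|\le C/h$. The energy at frequencies $|k|\le h^{\varepsilon-1}$ is at most
$$Ch^{(\varepsilon-1)d}\|\psi_m\|_1^2\lesssim w^2h^{d+\varepsilon d},$$
which is negligible. Hence $\operatorname{Var}G_m\gtrsim h^{2\alpha}w^2$, and so $\mathbb E|G|^2\gtrsim Mh^{2\alpha}w^2$.

Since $M$ is a fixed negative power of $h$, (7) and Gaussian concentration show that the bounds $|G|^2\gtrsim Mh^{2\alpha}w^2$ and $|G|_\infty\preceq h^\alpha w$ are overwhelming.

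By (A.2), $Q^{\rm lo}$ depends only on $X^{\rm lo}$ and the fixed map $T$. It is therefore independent of $G$. Applying (7) conditionally and then using (3), we obtain the overwhelming bound
$$|\langle G,Q^{\rm lo}\rangle|\preceq h^\alpha w\sqrt M\,h^{s-1}\asymp Mh^{2\alpha}ww_0 .$$
Put $Y=P(S)-P(S_0)$. By (5), $|Y-G|_\infty\lesssim(h^\alpha w_0)^2$. Combining these estimates with (6) gives
$$|Y|^2\gtrsim Mh^{2\alpha}w^2,\qquad|Y|_\infty\preceq h^\alpha w,\qquad|\langle Y,R\rangle|\preceq Mh^{2\alpha}ww_0. \tag{8}$$

**Step 3: sampling error.** Condition on a density $p$ from (A.1) for which these bounds hold. Both $p$ and $q$ are bounded by constants.

Suppose that $g$ is supported on a set of measure $O(M'h^d)$ with $M'\ge1$, and that a sample has size $n'\ge h^{-d}$. By Bernstein's inequality, the bound
$$h^{-d}\,\big|\text{empirical mean of }g-\text{mean of }g\big|\lesssim\|g\|_\infty\sqrt{\frac{M'}{n'h^d}}\ \log^2\frac1h \tag{9}$$
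is overwhelming. The choice of $h$ and the condition $N\ge n^\theta$ give
$$(nh^d)^{-1/2}\le h^{s-1},\qquad(Nh^d)^{-1/2}\le\min\{h^{s-1},h^{\alpha+\varepsilon}\}.$$

For $i=1,2$ put $Y^i=\hat P^i(S)-\hat P^i(S_0)$ and $R^i=\hat Q-\hat P^i(S_0)$. Then
$$\mathcal C(S)-\mathcal C(S_0)=\langle Y^1,Y^2\rangle-\langle Y^1,R^2\rangle-\langle Y^2,R^1\rangle .$$
Using (9) with $M'=1$ gives $|Y^i-Y|_\infty=o(h^\alpha w)$ and $|R^i|_\infty\preceq h^{s-1}$. By (8), $\langle Y^1,Y^2\rangle\gtrsim Mh^{2\alpha}w^2$.

Next write
$$\langle Y^1,R^2\rangle=\langle Y^1-Y,R^2\rangle+\langle Y,R^2-R\rangle+\langle Y,R\rangle .$$
The vector $R^2$ is independent of the first half of the source sample. For the first term, apply (9) conditionally to $g=\sum_m R^2_m\psi_m$ with $M'=M$. For the second term, apply (9) to $\sum_m Y_m\varphi_m$ and to $\sum_m Y_m\varphi_m^{S_0}$. Both terms are
$$\preceq\sqrt M\,h^{s-1}h^\alpha w\asymp Mh^{2\alpha}ww_0$$
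in absolute value. The third term is bounded in (8). The same argument applies to $\langle Y^2,R^1\rangle$.

Consequently, on an overwhelming event, every $S$ with $w\ge w_0$ satisfies
$$\mathcal C(S)-\mathcal C(S_0)\ge Mh^{2\alpha}w\,\big(cw-C'h^{-C\varepsilon}w_0\big).$$
A minimizer of (2) therefore has $w\preceq w_0$. For small $\varepsilon$ this forces $w<1$, and hence $\rho\preceq\delta$. By (4), the error on every patch is $\preceq\delta=n^{-\gamma\beta/(\beta+2\varepsilon)}$. Taking $\varepsilon$ small in terms of $\varepsilon'$ proves Theorem 2. ∎

For Corollary 3, note that $f(\hat Tz)\ne f(Tz)$ only if $Tz$ is within $n^{-\gamma+\varepsilon'}$ of the decision boundary. When $z\sim q$, the point $Tz$ has density $p$. ∎

### B. Proof of Proposition 7

**Construction.** Fix $s'\in(s,t-d/2)$ and an integer $m\ge t$. Let $b$ be a large power of two, let $\mu_j=b^j$, and let $0<\eta\le b^{-m}$. We will choose $b$ first and then $\eta$.

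Take a compactly supported Daubechies scaling function $\chi\in C^{m+2}(\mathbb R^d)$. For $k\in\{0,\dots,\mu_j-1\}^d$, let $\chi_{jk}$ be the periodization of $\chi(\mu_jz-k)$. The functions $\mu_j^{d/2}\chi_{jk}$ are orthonormal. The orthogonal projection $\pi_j$ onto their span satisfies [22]
$$\|g-\pi_jg\|_2\lesssim\mu_j^{-m}\|g\|_{H^m},\qquad\|\pi_jg\|_{H^m}\lesssim\|g\|_{H^m}.$$

Let all coordinates of the vectors $\xi_{jk}\in[-1,1]^d$ be independent with density $\omega(x)=\cos^2(\pi x/2)$. This density vanishes at $\pm1$ and has Fisher information $\pi^2$. For $j\ge1$ put
$$u_j=\eta\mu_j^{-s'}\sum_k\xi_{jk}\chi_{jk},\qquad\Gamma_j=\mathrm{id}+u_j,\qquad T_J=\Gamma_1\circ\dots\circ\Gamma_J .$$
For every outcome, $\|D^iu_j\|_\infty\lesssim\eta\mu_j^{i-1}$ for $0\le i\le m+1$, and $\|u_j\|_{C^s}\lesssim\eta\mu_j^{s-s'}$.

The chain rule gives $\|g\circ\Gamma_j\|_{C^s}\le(1+C\|u_j\|_{C^s})\|g\|_{C^s}$. Since
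$$T_J-\mathrm{id}=(T_{J-1}-\mathrm{id})\circ\Gamma_J+u_J,$$
we obtain $\|T_J-\mathrm{id}\|_{C^s}\lesssim\eta$ uniformly in $J$. For small $\eta$, the maps $T_J$ therefore converge uniformly to some $\Gamma\in\mathcal T$.

**Distributing a vector field among the layers.** Given a smooth $V$, define
$$V_0=V,\qquad A_j=\pi_jV_{j-1},\qquad V_j=(D\Gamma_j)^{-1}\big(V_{j-1}\circ\Gamma_j-A_j\big).$$
Write $A_j=\eta\mu_j^{-s'}\sum_ka_{jk}\chi_{jk}$. The coefficient vector $a_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Induction on $J$, using $V_{J-1}\circ\Gamma_J=A_J+D\Gamma_J\,V_J$, gives
$$V\circ T_J=\sum_{j\le J}(a_j\cdot\nabla_{\xi_j})T_J+DT_J\,V_J. \tag{10}$$

We next estimate $V_j$, with constants independent of $b$ and $\eta$. Put
$$E_j=\mu_j^m\|V_j\|_2+\|V_j\|_{H^m}.$$
Interpolation gives $\|V_j\|_{H^i}\lesssim\mu_j^{i-m}E_j$ for $0\le i\le m$. For $U=V_{j-1}\circ\Gamma_j-A_j$ we have
$$\|U\|_2\lesssim\|u_j\|_\infty\|DV_{j-1}\|_2+\|V_{j-1}-\pi_jV_{j-1}\|_2\lesssim(\eta b^{m-1}+1)\,\mu_j^{-m}E_{j-1}.$$
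In the chain rule for $D^m(V_{j-1}\circ\Gamma_j)$, a term with $i<m$ derivatives on $V_{j-1}$ contains a derivative of $u_j$ of order at least two. Its coefficient is $O(\eta\mu_j^{m-i})$. Hence
$$\|U\|_{H^m}\lesssim E_{j-1}+\sum_{1\le i<m}\eta\mu_j^{m-i}\|V_{j-1}\|_{H^i}\lesssim(1+\eta b^m)E_{j-1}.$$
The derivatives of $(D\Gamma_j)^{-1}$ of order $i\le m$ are $O(\mu_j^i)$. The Leibniz rule, interpolation and $\eta b^m\le1$ now give
$$E_j\le C_0E_{j-1},\qquad\|V_j\|_2\le C_0\|V_{j-1}\|_2,$$
where the second bound is direct from the definition.

For each outcome, the map $V\mapsto V_j$ is linear. Split $V$ at Fourier frequency $\mu_j$. Apply the first bound to the low part and the second to the high part. This yields
$$\|V_j\|_2\lesssim C_0^j\mu_j^{-t}\|V\|_{H^t}.$$
Now choose $b$ with $b^{t-s'-d/2}\ge2C_0$, and then fix $\eta$. From here on, constants may depend on both. Orthonormality gives
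$$|a_j|=\eta^{-1}\mu_j^{s'+d/2}\|A_j\|_2\lesssim2^{-j}\|V\|_{H^t}. \tag{11}$$
Sobolev interpolation also gives $\|V_J\|_\infty\lesssim\mu_J^{d/2-m}C_0^JE_0$, which tends to zero uniformly over outcomes.

**Integration by parts.** Call $F$ *cylindrical* if $F(T)=g(T(z_1),\dots,T(z_r))$ with $g$ smooth and $|g|\le1$. Write
$$\partial_VF(T)=\frac d{d\tau}\Big|_{\tau=0}F(e^{\tau V}\circ T).$$
Let $\sigma_j$ be the vector obtained by applying $\omega'/\omega$ to each coordinate of $\xi_j$. Since $a_j$ does not depend on $\xi_j$, (10) and integration by parts give
$$\mathbb E\,\partial_VF(T_J)=-\sum_{j\le J}\mathbb E\big[F(T_J)\,a_j\cdot\sigma_j\big]+o(1).$$
The coordinates of $\sigma_j$ are independent, centered and independent of $a_j$. Thus $\mathbb E(a_j\cdot\sigma_j)^2=\pi^2\,\mathbb E|a_j|^2$. Letting $J\to\infty$ and using (11), we obtain
$$|\mathbb E\,\partial_VF(\Gamma)|\le C\|V\|_{H^t}.$$
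Apply this to the cylindrical function $T\mapsto F(e^{\tau V}\circ T)$ and integrate over $\tau\in[0,1]$. Point evaluations generate the Borel sets of $C(\mathbb T^d,\mathbb T^d)$, so cylindrical functions suffice in the definition of $\Delta$. This proves $\Delta(e^V)\le C\|V\|_{H^t}$.

**General $S$.** The function $\Delta$ is subadditive under composition. As a supremum over cylindrical functions, it is also lower semicontinuous under uniform convergence. By mollification, it is enough to bound it for smooth $S$ close to the identity in $C^{t'}$.

The path $S_\tau=\mathrm{id}+\tau(S-\mathrm{id})$ is the flow of $W_\tau=(S-\mathrm{id})\circ S_\tau^{-1}$, and
$$\|W_\tau\|_{H^t}\lesssim\|W_\tau\|_{C^{t'}}\lesssim\|S-\mathrm{id}\|_{C^{t'}}.$$
The map $S$ is the uniform limit, as $k\to\infty$, of the ordered compositions of $e^{W_{i/k}/k}$ for $0\le i<k$. Therefore $\Delta(S)\lesssim\|S-\mathrm{id}\|_{C^{t'}}$. ∎

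### C. Proof of Theorem 4 and Corollary 5

Choose non-integers $a\in(1,\alpha)$ and $t'>t>s+d/2$, with $a$ close to $\alpha$ and $t'$ close to $s+d/2$. Take $\Gamma$ from Proposition 7. In this section put
$$h=n^{-1/\beta},\qquad\ell=h^{1-a/t'},\qquad\delta=c_0\ell^{t-d/2},$$
where $c_0$ is a small constant. Then $h\le\ell$ and $\delta=o(\ell)$.

Convolve $p$ at scale $h$ with a smooth kernel of sufficiently high order. For large $n$ the result $p_h$ is bounded below. With $r=p-p_h$,
$$\|r\|_\infty+h\|\nabla r\|_\infty\lesssim h^a,\qquad\|p_h\|_{C^{t'}}\lesssim h^{a-t'}.$$

**A local perturbation.** Let $v$ be a smooth divergence-free field supported in the unit ball and equal to $e_1$ on $B(0,\frac12)$. Such a field exists because $d\ge2$. For a point $x_0$ with first coordinate zero, put $B=B(x_0,\ell)$ and
$$V(x)=\frac{\delta\,v((x-x_0)/\ell)}{p_h(x)},\qquad S=e^V .$$
The map $S$ preserves $B$ and is the identity outside it. It has three further properties.

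*(i) It barely changes the law of $\Gamma$.* The function $p_h(x_0+\ell\,\cdot)$ is bounded in $C^{t'}$, because $\ell^{t'}h^{a-t'}=1$. Scaling gives
$$\|V\|_{H^t}\lesssim\delta\ell^{d/2-t}=c_0,\qquad|V|\lesssim\delta,\qquad\|DV\|\lesssim\delta/\ell .$$
For small $c_0$, Proposition 7 gives $\Delta(S)\le1/4$.

*(ii) It barely changes the data.* Since $\operatorname{div}(p_hV)=0$, we have $S^*p_h=p_h$. Hence $S^*p-p=S^*r-r$. This function is supported in $B$ and is $O(\delta h^{a-1})$. Since $\ell^t\le h^{t-a}$,
$$\chi^2(S^*p\,\|\,p)\lesssim\delta^2\ell^dh^{2a-2}=c_0^2\ell^{2t}h^{2a-2}\le c_0^2h^{2t-2}\le c_0^2/n .$$
Pullback by a diffeomorphism preserves this divergence. For small $c_0$ and every $T$, the laws of the target samples under $T$ and $S\circ T$ are therefore within $1/4$ in total variation.

*(iii) It changes labels.* Every point of $B(x_0,\ell/4)$ moves by $\asymp\delta$ in direction $e_1$. Thus $f_0\circ S\ne f_0$ on a subset of $B$ of measure $\gtrsim\delta\ell^{d-1}$.

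**The risk bound.** Define the local error
$$L(\hat f,T)=\operatorname{Leb}\{z\in T^{-1}B:\ \hat f(z)\ne f_0(Tz)\}.$$
The set $T^{-1}B$ is unchanged when $T$ is replaced by $S\circ T$. By (iii), for $T\in\mathcal T$,
$$L(\hat f,T)+L(\hat f,S\circ T)\ge2\lambda,\qquad\text{where }\lambda\asymp\delta\ell^{d-1}.$$
Let $F(T)$ be the probability that $L(\hat f,T)\ge\lambda$ when the data are generated using $T$. By (ii), $F(T)+F(S\circ T)\ge3/4$. By (i), $\mathbb EF(S\circ\Gamma)\le\mathbb EF(\Gamma)+1/4$. Hence $\mathbb EF(\Gamma)\ge1/4$, and $\mathbb EL(\hat f,\Gamma)\gtrsim\delta\ell^{d-1}$.

Sum this over $\asymp\ell^{1-d}$ disjoint balls centered on the hyperplane. The same $\Gamma$ serves for all of them, and the target density is bounded below. Therefore
$$\mathbb E\,R^{\rm tgt}(\hat f)\gtrsim\delta\asymp n^{-(t-d/2)(1-a/t')/\beta}.$$
The exponent tends to $\gamma$ as $a\to\alpha$ and $t,t'\to s+d/2$. This proves Theorem 4. ∎

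The constants depend on $p$ only through $\min p$ and $\|p\|_{C^a}$. They are uniform on an event of positive probability under (A.1), so we may average over $p$. This gives the lower bound on the risk in Corollary 5. Any estimator of the map satisfies
$$R^{\rm tgt}(f_0\circ\hat T)\lesssim\sup_z\operatorname{dist}(\hat Tz,Tz),$$
so the lower bound for the map follows. The same inequality and Theorem 2 give both upper bounds. ∎

### D. Proof of Proposition 1 and Theorem 6

We use the periodic form of the Dacorogna–Moser theorem [20]. If $p\in C^a(\mathbb T^d)$ is a positive probability density and $a>0$ is not an integer, there is a $C^{a+1}$ diffeomorphism $\Phi$ of $\mathbb T^d$ with $\det D\Phi=p$. This also follows from [21] and Schauder estimates.

The map $\Phi$ transports $p$ to Lebesgue measure, so each map
$$S_\tau=\Phi^{-1}\circ(\Phi+\tau)$$
preserves $p$. These maps are distinct and bounded in $C^{a+1}$. They converge uniformly to the identity as $\tau\to0$. By interpolation, they also converge in $C^{t'}$ for every $t'<a+1$.

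For a labeling $f$, put $E=\Phi(\{f=1\})$. Then
$$\kappa(\tau):=\Pr_{x\sim p}\big(f(S_\tau x)\ne f(x)\big)=\operatorname{Leb}\big(E\,\triangle\,(E-\tau)\big).$$

*Proof of Proposition 1.* Choose a non-integer $a\in(s-1,\alpha)$. Claim 1 holds because $S_\tau$ preserves $p$. Claim 2 follows from $\|S_\tau\circ T-T\|_{C^s}\lesssim\|S_\tau-\mathrm{id}\|_{C^s}\to0$. The risk in claim 3 is $\kappa(\tau)$. By Fubini's theorem, its average is $2\operatorname{Leb}(E)(1-\operatorname{Leb}(E))=1/2$. ∎

*Proof of Theorem 6.* Decrease $a$ slightly if it is an integer. Choose $s+d/2<t<t'<a+1$, and take $\Gamma$ from Proposition 7. For all small $\tau$ we have $\Delta(S_\tau)\le1/2$.

Some such $\tau$ has $\kappa(\tau)>0$. Otherwise $E$ would be invariant under all translations up to null sets, and would have measure zero or one. Fix this $\tau$.

The maps $T$ and $S_\tau\circ T$ produce the same triple $(p,q,f)$. Their target labels disagree on a set of $q$-mass $\kappa(\tau)$. Let $F(T)$ be the probability, over any internal randomness of the learner, that its target risk under $T$ is at least $\kappa(\tau)/2$. Then $F(T)+F(S_\tau\circ T)\ge1$. Taking expectations gives
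$$2\,\mathbb EF(\Gamma)\ge1-\Delta(S_\tau)\ge\tfrac12 .$$
The expected target risk under $\Gamma$ is therefore at least $\kappa(\tau)/8>0$. ∎
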